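\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\hbf}{\mathbf{h}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Functional Central Limit Theorem for Multiparameter Persistence Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiparameter persistence landscapes summarize the topology of a data set by a Lipschitz function on a box. Garc\'ia-Redondo, Monod and Wang showed that their sample means satisfy a functional central limit theorem, by appealing to the uniform entropy theorem for empirical processes. This paper gives a direct proof of the full result, with no entropy, symmetrization or chaining. The key step is one application of the triangle inequality, near the pair of points at which the H\"older quotient of the empirical process is largest. The only limit theorems used are Prokhorov's theorem and the central limit theorem in finite dimensions. The same argument justifies bootstrap confidence bands.
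\end{abstract}

\section{Introduction}

\emph{Persistent homology} describes data by following the components, loops and cavities of a growing family of spaces built from it. Its output is an algebraic object, which cannot readily be averaged. The \emph{persistence landscape} of Bubenik \cite{Bub15} converts this object into a real function, so that means and fluctuations make sense. Chazal et al.\ \cite{CFL14} proved that these fluctuations are asymptotically Gaussian in the uniform norm and obtained confidence bands for the mean.

In \emph{multiparameter} persistent homology the spaces depend on several quantities at once, such as scale and density. Vipond \cite{Vip20} defined landscapes in this setting, and Garc\'ia-Redondo, Monod and Wang \cite[Theorem~3.1]{GMW25} established the corresponding \emph{functional central limit theorem} (CLT). They bound a covering number and then quote a general theorem on empirical processes, whose proof carries almost all of the work. The other standard routes, recalled in Section~\ref{sec:earlier}, share with that theorem some form of \emph{chaining}: a point is approximated at a sequence of finer and finer scales, and the errors are summed.

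This paper shows that a single scale suffices, provided the sample path is allowed to choose it. The contributions are: (i) a \emph{one-step proof} of a classical integral bound for the H\"older seminorm; (ii) from it, a \emph{self-contained proof of the functional CLT}, for any number of parameters and any distribution of landscapes; and (iii) the \emph{consistency of the bootstrap}, by the same estimate. Items (i) and (ii) together take about a page.

\section{Background}

This section fixes notation, lists the facts that will be used, and describes earlier proofs. Throughout, $d\geq1$, $T>0$, $Q=[0,T]^d$, $|\x|=\max_j|x_j|$ and $\one=(1,\dots,1)$. The space $C(Q)$ of continuous real functions carries the supremum norm.

\subsection{Persistent Homology and Landscapes}

\noindent\textbf{Persistence Modules.}
A \emph{persistence module} consists of vector spaces $M_\x$, $\x\in\R^d$, and linear maps $M_\x\to M_\y$ for $\x\leq\y$ in the product order, compatible with identities and composition. The homology of a filtration is the main example. Write $\beta^\x_\y$ for the rank of $M_\x\to M_\y$. As in \cite{GMW25}, the parameters are confined to $Q$; accordingly, $M_\x=0$ for $\x\notin Q$.

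\medskip
\noindent\textbf{Multiparameter Persistence Landscapes.} Fix an integer $k\geq1$.

\begin{definition}[Persistence Landscape \cite{Bub15,Vip20}]
The $k$th landscape of a persistence module is the function on $Q$ given by
\[
\lambda(\x)=\sup\{\epsilon>0:\ \beta^{\x-\hbf}_{\x+\hbf}\geq k\text{ whenever }\hbf\geq\zero\text{ and }|\hbf|\leq\epsilon\},
\]
with $\sup\emptyset=0$. The set of all such functions is denoted by $\Lcal$.
\end{definition}

Only two properties of landscapes are needed, the same two as in \cite{GMW25}:
\begin{equation}\label{eq:lip}
0\leq\lambda(\x)\leq T/2,\qquad |\lambda(\x)-\lambda(\y)|\leq|\x-\y|.
\end{equation}
The second is from \cite[Lemma~20]{Vip20}, and both are quick to check. If $0<\epsilon<\lambda(\x)$, the map $M_{\x-\epsilon\one}\to M_{\x+\epsilon\one}$ has rank at least $k$. Both indices therefore lie in $Q$, so $2\epsilon\leq T$. The map factors through $M_{\y-\hbf}\to M_{\y+\hbf}$ whenever $\hbf\geq\zero$ and $|\hbf|\leq\epsilon-|\x-\y|$, so $\lambda(\y)\geq\epsilon-|\x-\y|$. Let $\epsilon\uparrow\lambda(\x)$, and then exchange $\x$ and $\y$.

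\subsection{Central Limit Theorems for Random Functions}\label{sec:earlier}

\noindent\textbf{Weak Convergence.}
The evaluations $g\mapsto g(\x)$ generate the Borel $\sigma$-algebra of $C(Q)$. A process with continuous paths is thus a random element of $C(Q)$, and its finite-dimensional distributions determine its law. A sequence $(Y_n)$ of such elements is \emph{tight} if for each $\epsilon>0$ there is a compact $K\subset C(Q)$ with $\sup_n\Pbb(Y_n\notin K)\leq\epsilon$. Prokhorov's theorem \cite[Theorem~5.1]{Bil99} says that every tight sequence has a weakly convergent subsequence. Its usual consequence is:
\begin{itemize}
\item[(P)] If $(Y_n)$ is tight and its finite-dimensional distributions converge, then $Y_n$ converges weakly to a random element of $C(Q)$ having the limiting finite-dimensional distributions.
\end{itemize}
Compact sets will come from the Arzel\`a--Ascoli theorem: a closed, bounded, equicontinuous subset of $C(Q)$ is compact.

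\medskip
\noindent\textbf{Earlier Proofs.}
The argument of \cite{GMW25} rests on the uniform entropy theorem \cite[Theorem~2.5]{Kos08}. Given \eqref{eq:lip}, the functional CLT also follows from the CLT of Jain and Marcus \cite{JM75}, from bracketing \cite[Theorem~19.5 and Example~19.7]{vdV98}, or from a moment bound and the Kolmogorov--Chentsov tightness criterion \cite[Section~1.4]{Kun90}.

The closest approach is the classical one through the inequality of Garsia, Rodemich and Rumsey \cite{GRR70}: bound the modulus of continuity by a double integral of increments, and take expectations. Ostrovsky and Sirota \cite[Theorem~3.1]{OS14}, for instance, prove a CLT by combining a generalization of that inequality with Rosenthal's inequality. The proof below keeps this outline. The saving is in the integral bound itself, which is where this approach normally does its chaining.

\section{The Functional Central Limit Theorem for Multiparameter Persistence Landscapes}

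Let $P$ be any probability distribution on $\Lcal$ for which the evaluations $f_\x:\lambda\mapsto\lambda(\x)$ are measurable, and let $\Lambda_1,\Lambda_2,\dots$ be independent with law $P$. Put
\[
\mu(\x)=\E\Lambda_1(\x),\qquad
\overline\Lambda_n=\frac1n\sum_{i=1}^n\Lambda_i,\qquad
\G_n=\sqrt n\,(\overline\Lambda_n-\mu).
\]
By \eqref{eq:lip}, $\mu$ is $1$-Lipschitz and every path of $\G_n$ is $2\sqrt n$-Lipschitz. In particular, $\G_n$ is a random element of $C(Q)$, and outer expectations are not needed.

\begin{theorem}[{Functional CLT \cite[Theorem~3.1]{GMW25}}]\label{thm:fclt}
There is a centered Gaussian process $\G$ on $Q$ with continuous paths and covariance
\[
\kappa(\x,\y)=\int\lambda(\x)\lambda(\y)\,dP(\lambda)-\mu(\x)\mu(\y),
\]
and $\G_n$ converges weakly to $\G$ in $C(Q)$, hence also in $\ell^\infty(Q)$.\footnote{In \cite{GMW25} the index set $Q$ is identified with $\Fcal=\{f_\x:\x\in Q\}$. This changes nothing: $\ell^\infty(\Fcal)$ is the closed subspace of those $g\in\ell^\infty(Q)$ with $g(\x)=g(\y)$ whenever $f_\x=f_\y$. It contains every $\G_n$, so by the portmanteau theorem it contains $\G$ almost surely and the convergence holds there too.}
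\end{theorem}

The proof uses one deterministic lemma. For $g:Q\to\R$, define the difference quotient (for $\x\neq\y$) and the H\"older seminorm by
\[
Dg(\x,\y)=\frac{g(\x)-g(\y)}{|\x-\y|},\qquad
[g]=\sup_{\x\neq\y}\frac{|g(\x)-g(\y)|}{|\x-\y|^{1/2}}.
\]
The idea is that an increment which realizes $[g]$ stays large when its endpoints move a little, because the same number $[g]$ limits the effect of moving them.

\begin{lemma}\label{lem:pair}
Every Lipschitz function $g:Q\to\R$ satisfies
\[
\Big(\frac{[g]}{16}\Big)^{4d}\leq\int_Q\int_Q|Dg(\x,\y)|^{4d}\,d\x\,d\y.
\]
\end{lemma}

\begin{proof}
Since $g$ is Lipschitz, the quotient defining $[g]$ extends continuously by zero to the diagonal of the compact set $Q\times Q$. So there are $\abf\neq\bbf$ with $|g(\abf)-g(\bbf)|=[g]\sqrt r$, where $r=|\abf-\bbf|\leq T$.

Consider the pairs $(\x,\y)\in Q\times Q$ with $|\x-\abf|\leq r/16$ and $|\y-\bbf|\leq r/16$. They form a box in $\R^{2d}$ whose sides have length at least $r/16$. On this box $0<|\x-\y|\leq2r$, and the triangle inequality gives
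\[
|g(\x)-g(\y)|\geq[g]\sqrt r-2[g]\sqrt{r/16}=\tfrac12[g]\sqrt r.
\]
Hence $|Dg|\geq[g]/(4\sqrt r)$ there, and the integral is at least
\[
\Big(\frac r{16}\Big)^{2d}\Big(\frac{[g]}{4\sqrt r}\Big)^{4d}=\Big(\frac{[g]}{16}\Big)^{4d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fclt}]
Fix $\x\neq\y$. Then $D\G_n(\x,\y)=n^{-1/2}\sum_{i=1}^nZ_i$, where the variables $Z_i=D(\Lambda_i-\mu)(\x,\y)$ are independent and centered, and $|Z_i|\leq2$ by \eqref{eq:lip}. By convexity, $e^{tz}\leq\cosh2t+\frac z2\sinh2t$ for $|z|\leq2$, so $\E e^{tZ_i}\leq\cosh2t\leq e^{2t^2}$. Taking $t=\pm n^{-1/2}$ and multiplying over $i$ gives
\begin{equation}\label{eq:cosh}
\E\cosh\big(D\G_n(\x,\y)\big)\leq e^2.
\end{equation}
Since $u^{4d}\leq(4d)!\cosh u$, Lemma~\ref{lem:pair} and Tonelli's theorem yield
\[
\E\big([\G_n]^{4d}\big)\leq A:=16^{4d}\,(4d)!\,e^2\,T^{2d}\qquad\text{for all }n.
\]
Also $\E\,\G_n(\zero)^2=\operatorname{Var}\Lambda_1(\zero)\leq T^2$. For $R>0$ the set
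\[
K_R=\{g\in C(Q):\ |g(\zero)|\leq R,\ [g]\leq R\}
\]
is compact by the Arzel\`a--Ascoli theorem, and Markov's inequality gives
\[
\sup_n\Pbb(\G_n\notin K_R)\leq T^2R^{-2}+AR^{-4d}\longrightarrow0\qquad(R\to\infty).
\]
Thus $(\G_n)$ is tight. By the multivariate CLT, its finite-dimensional distributions converge to centered Gaussian laws with covariance $\kappa$. Now (P) gives both the existence of $\G$ and the convergence in $C(Q)$. Convergence in $\ell^\infty(Q)$ follows because the inclusion $C(Q)\subset\ell^\infty(Q)$ is continuous.
\end{proof}

\noindent\textbf{Sources of the Ingredients.}
The derivation of \eqref{eq:cosh} is Hoeffding's convexity argument \cite{Hoe63}. Up to its constant, the statement of Lemma~\ref{lem:pair} is known. It is an inequality of Garsia--Rodemich--Rumsey type, namely the fractional Morrey inequality for $W^{3/4,\,4d}\subset C^{0,1/2}$; see \cite[Theorem~8.2]{DPV12} for a proof by Campanato's method of shrinking balls. Choosing a pair of points that attains, or nearly attains, a H\"older seminorm is also a familiar device. It appears in Simon's proof of the Schauder estimates \cite{Sim97} and in the study of extremals for Morrey's inequality \cite{HS21,BPS23}. I know of no earlier source for the proof of the lemma given here, although so short an argument may have been noticed before.

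\section{Confidence Bands for Persistence Landscapes}

The proof of Theorem~\ref{thm:fclt} is complete; this section records a by-product. The tightness argument used only three facts about $\G_n$: its paths are Lipschitz, its second moment at $\zero$ is at most $T^2$, and it satisfies \eqref{eq:cosh}. Bootstrap processes have the same properties.

Given the sample, draw $\Lambda_1^*,\dots,\Lambda_m^*$ with replacement from $\Lambda_1,\dots,\Lambda_n$, where $m=m_n\to\infty$. Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of the sample. The \emph{standard} and \emph{multiplier} bootstrap processes are
\[
\G_n^*=\frac1{\sqrt m}\sum_{j=1}^m(\Lambda_j^*-\overline\Lambda_n),\qquad
\G_n^\xi=\frac1{\sqrt n}\sum_{i=1}^n\xi_i(\Lambda_i-\overline\Lambda_n).
\]
Their consistency is usually deduced from general bootstrap theorems for empirical processes \cite{Kos08}. Here it can be seen directly.

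\begin{corollary}
For almost every sequence $\Lambda_1,\Lambda_2,\dots$, the conditional laws of $\G_n^*$ and of $\G_n^\xi$ converge weakly in $C(Q)$ to the law of $\G$.
\end{corollary}

\begin{proof}
Conditionally, both processes are centered with covariance
\[
\kappa_n(\x,\y)=\frac1n\sum_{i=1}^n\Lambda_i(\x)\Lambda_i(\y)-\overline\Lambda_n(\x)\overline\Lambda_n(\y).
\]
By the strong law of large numbers, almost surely $\kappa_n\to\kappa$ on a countable dense subset of $Q\times Q$. The convergence then holds everywhere, since by \eqref{eq:lip} these functions have a common Lipschitz constant. Fix such a sample sequence. The finite-dimensional distributions of $\G_n^\xi$ are Gaussian, so they converge to those of $\G$. The same holds for $\G_n^*$ by the Lindeberg--Feller CLT, because its summands are bounded by $T/\sqrt m\to0$.

Both processes have Lipschitz paths, and $\kappa_n(\zero,\zero)\leq T^2$. The process $\G_n^*$ satisfies \eqref{eq:cosh} because that bound holds for every sample size and every $P$, including the empirical distribution. The process $\G_n^\xi$ satisfies it because $D\G_n^\xi(\x,\y)$ is centered normal with variance at most $4$. Both sequences are therefore tight, and (P) applies.
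\end{proof}

Let $0<\alpha<1$, and suppose that the distribution function of $\|\G\|_\infty$ is continuous and strictly increasing at its $(1-\alpha)$-quantile $z$. The conditional $(1-\alpha)$-quantile $z_n$ of either $\|\G_n^*\|_\infty$ or $\|\G_n^\xi\|_\infty$ then tends to $z$ almost surely. By Theorem~\ref{thm:fclt} and Slutsky's lemma,
\[
\Pbb\big(|\overline\Lambda_n(\x)-\mu(\x)|\leq z_n/\sqrt n\ \text{ for all }\x\in Q\big)\longrightarrow1-\alpha.
\]
The standard bootstrap in \cite[Algorithm~1]{GMW25} takes $m=\lfloor n/2\rfloor$ but scales the difference of means by $\sqrt n$ instead of $\sqrt m$. Its statistic thus converges in law to $\sqrt2\,\|\G\|_\infty$, and the resulting band is asymptotically wider by a factor of $\sqrt2$.

\section{Discussion}

All the proofs mentioned above end in the same way, with tightness and the finite-dimensional CLT. Table~\ref{tab:routes} compares what they need for tightness once the quoted theorems are replaced by their usual proofs.

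\begin{table}[ht]
\centering
\caption{\textbf{Ingredients of the proof of tightness.}}
\label{tab:routes}
\smallskip
\small
\begin{tabular}{@{}p{0.31\textwidth}p{0.29\textwidth}p{0.32\textwidth}@{}}
\toprule
Route & Probabilistic estimate & Passage to a uniform bound\\
\midrule
Uniform entropy, Jain--Marcus & Symmetrization and a maximal inequality & Chaining along nets\\
Bracketing & Bernstein's inequality and a maximal inequality & Chaining with truncation\\
Kolmogorov--Chentsov & Moments of one increment & Chaining along dyadic grids\\
Garsia--Rodemich--Rumsey & Moments of one increment & Telescoping along a sequence of points or balls\\
This paper & Moments of one increment & One triangle inequality at a maximizing pair\\
\bottomrule
\end{tabular}
\end{table}

The shortcut is available because each $\G_n$ is already known to be Lipschitz. The constant $2\sqrt n$ is too large to give tightness, but it guarantees that a maximizing pair exists, and its size never enters the estimate. The exponent $4d$ then makes the distance between the two points cancel, so there is no sum over scales.

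The method has a narrower scope than the entropy theorems, since it relies on Lipschitz paths and on a polynomial lower bound for the volume of small balls in the index set. For landscapes on a box both conditions always hold. Like the original proof, it gives no rate of convergence.

\end{document}
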